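# Noisy Matrix Completion under Non-Uniform Sampling: The Trace Norm Can Need $n^{3/2}$ Samples at Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of optimally tuned trace-norm regularization for an $n\times n$ matrix of rank $k$ with entries in $[-1,1]$, given $s$ entries drawn from an arbitrary distribution and observed with unit Gaussian noise. When $n/k$ and $s/(kn)$ exceed an absolute constant, the squared error under that distribution has order $\min\{1,(kn^3/s^2)^{1/3},n^2/s\}$. This is exact up to constants if predictions are clipped, and up to logarithms otherwise. In particular, the $\Omega(n^{4/3})$ sample complexity bound of Salakhutdinov and Srebro improves to $\Omega(n^{3/2})$, already for rank one and a product distribution. Without clipping, the lower bound holds for every convex spectral regularizer. We also find the rate of the clipped partially weighted trace-norm estimator, up to one logarithm, for every weighting exponent in $[0,1]$.

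## 1 Introduction

The trace-norm is the standard convex replacement for the rank in matrix completion. Under uniform sampling it learns a bounded $n\times n$ matrix of rank $k$ from $\tilde O(kn)$ entries (Srebro & Shraibman, 2005). A rank constraint achieves this under any sampling distribution (Srebro, Alon & Jaakkola, 2004), but the trace-norm does not. Salakhutdinov and Srebro (2010) argued that $\Omega(n^{4/3})$ noisy entries of a low-rank matrix can be necessary, however the regularization is tuned, and they proposed weighting the norm by the marginals.

Shamir and Shalev-Shwartz (2011, 2014) then showed that $O(\sqrt k\,n^{3/2}/\epsilon^2)$ samples suffice for excess error $\epsilon$ with a bounded Lipschitz loss. Hazan, Kale and Shalev-Shwartz (2012) proved a matching lower bound for agnostically learning the whole trace-norm ball. Their bound applies to every algorithm, and it relies on the high-rank matrices in the ball. It therefore does not say how trace-norm regularization performs when the target really has low rank. For that question these results leave the exponent between $4/3$ and $3/2$.

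In Section 3 we close this gap, and also determine the dependence on the rank and the accuracy. For bounded targets, unit Gaussian noise and clipped predictions, the worst-case sample complexity has order
$$\min\left\{\sqrt k\,(n/\epsilon)^{3/2},\ n^2/\epsilon\right\},$$
provided $\epsilon$ and $k/n$ are below a small constant. The lower bound uses a well-conditioned sign matrix and a product distribution that depends on the sample size. Without clipping, it extends to every convex regularizer that depends only on the singular values. We also show that one fixed distribution, with Zipf's law on the rows, keeps the trace-norm error above $c/\log n$ for sample sizes from order $n\log n$ to order $\sqrt k\,n^{3/2}$.

In Section 4 we turn to the partially weighted trace-norm of Salakhutdinov and Srebro, with exponent $\alpha\in[0,1]$. In the same model, and up to logarithms, its worst-case sample complexity at small constant error is $kn\,(n/k)^{(1-\alpha)/(2-\alpha)}$. We obtain the dependence on $\epsilon$ as well.

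Several ingredients have earlier sources. Setting an overfitted block against an underfitted one is the idea of Salakhutdinov and Srebro. A short, wide block is the hard shape in Hazan et al. (2012). For the Lasso, lower bounds valid for all tuning parameters were given by Dalalyan, Hebiri and Lederer (2017) and by Pathak and Ma (2024), whose unbalanced diagonal design is a vector analogue of our example. Our upper bounds adapt the separation of frequent from rare entries used by Shamir and Shalev-Shwartz.

## 2 Regularized Least Squares and its Residual

Let $1\le k\le n\le m$. A *target* is a matrix $X^*\in[-1,1]^{n\times m}$ of rank at most $k$. We draw positions $e_1,\dots,e_s$ independently from a distribution $\mathcal D$ and observe $y_t=X^*_{e_t}+\xi_t$. The $\xi_t$ are independent standard Gaussians, so a repeated position receives fresh noise. The training loss and the excess error are
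$$L(X)=\tfrac12\sum_t(y_t-X_{e_t})^2,\qquad \operatorname{err}(X)=\sum_e\mathcal D(e)(X_e-X^*_e)^2 .$$
We write $[X]$ for $X$ with its entries clipped to $[-1,1]$. Clipping never increases the error.

Throughout, $\Delta=X-X^*$, $\|\cdot\|$ is the spectral norm, and $M_A$ is $M$ with the entries outside $A$ set to zero. The letters $c,C$ denote positive absolute constants that may change from line to line. The natural scale for the trace-norm is
$$T=\sqrt{knm},$$
since every target has $\|X^*\|_{\rm tr}\le T$.

### 2.1 Optimality Conditions

A *trace-norm solution* is any minimizer of
$$L(X)+\lambda\|X\|_{\rm tr}\tag{1}$$
for some $\lambda\ge0$. By Lagrange duality, this includes every minimizer of $L$ under a trace-norm constraint.

Let $N_e$ be the number of observations at $e$. The noise there sums to $\sqrt{N_e}\,g_e$, where $g$ can be taken to be a standard Gaussian matrix independent of the positions. The *residual* $R(X)=-\nabla L(X)$ has entries
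$$R_e(X)=\sqrt{N_e}\,g_e-N_e(X_e-X^*_e).\tag{2}$$
At a minimizer of (1), $R=R(X)$ satisfies
$$\|R\|\le\lambda,\qquad\langle R,X\rangle=\lambda\|X\|_{\rm tr}.\tag{3}$$

For any two matrices $X,W$ we have $R_e(X)=R_e(W)-N_e(X_e-W_e)$. Maximizing a quadratic in each entry gives
$$\langle R(X),X-W\rangle\le\mathcal E(W):=\frac14\sum_{e:N_e>0}\frac{R_e(W)^2}{N_e}.\tag{4}$$
Suppose $\mathcal D$ is supported on $A\cup B$, and the fixed matrix $W$ equals $X^*$ on $A$ and zero on $B$. The summand in (4) is $g_e^2$ on $A$. On $B$ its mean given $N_e>0$ is at most $1+N_e\le2N_e$. Hence
$$\mathbb E\,\mathcal E(W)\le\tfrac14\big(|A|+2s\mathcal D(B)\big).\tag{5}$$

### 2.2 Standard Tools

We use von Neumann's inequality $\langle M,M'\rangle\le\sum_l\sigma_l(M)\sigma_l(M')$, Mirsky's inequality $\sum_l(\sigma_l(M)-\sigma_l(M'))^2\le\|M-M'\|_F^2$, and the following facts. The $\varepsilon_t$ are independent random signs.

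**(F1)** Symmetrization and contraction (Ledoux & Talagrand, 1991). For a class of functions $f$,
$$\mathbb E\sup_f\sum_t(\mathbb Ef-f(e_t))\le2\,\mathbb E\sup_f\sum_t\varepsilon_tf(e_t).$$
Applying $K$-Lipschitz maps to the values $f(e_t)$ increases the right side by a factor of at most $K$.

**(F2)** (Latała, 2005.) If $M$ has independent centered entries, then
$$\mathbb E\|M\|\le C\Big[\max_i\big(\textstyle\sum_j\mathbb EM_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EM_{ij}^2\big)^{1/2}+\big(\sum_{ij}\mathbb EM_{ij}^4\big)^{1/4}\Big].$$
In particular, a random sign or standard Gaussian matrix with both dimensions at most $m$ has expected norm at most $C\sqrt m$.

**(F3)** (Vershynin, 2012, Theorem 5.39.) If $m\ge Ck$, then with probability at least $3/4$ all singular values of a random $k\times m$ sign matrix lie in $[\sqrt m/2,2\sqrt m]$.

**(F4)** (Tropp, 2015, Theorem 4.1.1.) Fix positions $e_t$ and numbers $b_t$, and let $E_e$ be the matrix unit at $e$. If the sum of the $b_t^2$ in each row and each column is at most $v$, then
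$$\mathbb E\Big\|\sum_t\varepsilon_tb_tE_{e_t}\Big\|\le\sqrt{2v\log(n+m)}.$$
The same holds with standard Gaussians in place of signs.

**(F5)** (Srebro, Sridharan & Tewari, 2010, Theorem 1, for the squared loss.) Let $\mathcal F$ be a fixed class of matrices with entries bounded by $\gamma\ge1$. Suppose that $\mathbb E\sup_{X\in\mathcal F}|\frac1s\sum_t\varepsilon_tX_{e_t}|\le\mathfrak R$ for every choice of $s$ positions. Then with probability at least $0.99$, every $X\in\mathcal F$ satisfies
$$\operatorname{err}(X)\le C\Big(\tfrac1s\sum_eN_e\Delta_e^2+\mathfrak R^2\log^3(2s)+\gamma^2/s\Big).$$

## 3 Trace-Norm Under a Worst-Case Distribution

Define
$$\theta=\frac{m\sqrt{kn}}{s},\qquad \rho=\min\Big\{1,\ \theta^{2/3},\ \frac{nm}{s}\Big\}.$$
A *spectral regularizer* is a proper convex function $\Omega:\mathbb R^{n\times m}\to\mathbb R\cup\{\infty\}$ such that $\Omega(O_1XO_2)=\Omega(X)$ for all orthogonal $O_1,O_2$. Examples are the Schatten norms, their nonnegative combinations, and constraints on them.

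**Theorem 1.** *There are absolute constants $C_0,c>0$ for which the following holds. Let $m\ge n\ge C_0k$. There is a sign matrix $X^*$ of rank $k$, with nonzero singular values within a factor $3$ of $\sqrt{nm/k}$, and for each $s\ge C_0km$ a product distribution $\mathcal D$, such that with probability at least $0.9$:*

*(a) every trace-norm solution $X$ has $\operatorname{err}(X)\ge\operatorname{err}([X])\ge c\rho$;*

*(b) for every spectral regularizer $\Omega$, every minimizer $X$ of $L+\Omega$ has $\operatorname{err}(X)\ge c\rho$.*

A single event covers all $\lambda$ and $\Omega$, so these may be chosen with knowledge of both the sample and the target.

**Theorem 2.** *Let $X^*$ be any target, $\mathcal D$ any distribution, and $s\ge m\sqrt{kn}$. Set $\lambda=C_1\rho s/T$ for a sufficiently large absolute constant $C_1$. With probability at least $0.9$, every minimizer of (1) satisfies*
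$$\operatorname{err}([X])\le C\rho,\qquad\operatorname{err}(X)\le C\big(\rho+\theta\log^4(2s)\big).$$

In this range $\theta\le\rho$. For smaller $s$ we have $\rho=1$, and the zero matrix is a trace-norm solution with error at most $1$. The two theorems therefore match throughout the range of Theorem 1, up to constants with clipping and up to logarithms without it.

### 3.1 Underfitting and Overfitting

We first need a target that matrices of small trace-norm cannot approximate, even after clipping.

**Lemma 3.** *If $m\ge n\ge Ck$, there is a rank-$k$ sign matrix $X^*$ with the following properties. Its nonzero singular values are within a factor $3$ of $\sqrt{nm/k}$. For every $a\le n$, its first $a$ rows have spectral norm at most $2\sqrt{m\lceil a/k\rceil}$. Finally, for an absolute constant $c_1>0$,*
$$\|X\|_{\rm tr}\le c_1T\quad\Longrightarrow\quad\sum_{i>n/2}\sum_j([X]_{ij}-X^*_{ij})^2\ge\frac{nm}{16}.$$

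*Proof.* Let $\Gamma$ be a random $k\times m$ sign matrix. By contraction and (F2),
$$\mathbb E\sup_{\|M\|_{\rm tr}\le c'k\sqrt m}\langle[M],\Gamma\rangle\le c'k\sqrt m\;\mathbb E\|\Gamma\|\le Cc'km .$$
The supremum is nonnegative. For small $c'$, Markov's inequality and (F3) give a $\Gamma$ with singular values in $[\sqrt m/2,2\sqrt m]$ for which the supremum is at most $km/4$. For this $\Gamma$,
$$\|M\|_{\rm tr}\le c'k\sqrt m\quad\Longrightarrow\quad\|[M]-\Gamma\|_F^2\ge km/2.$$

Form $X^*$ by repeating the rows of $\Gamma$ cyclically. Each row is used between $n/(2k)$ and $2n/k$ times in all, and at most $\lceil a/k\rceil$ times among the first $a$ rows. This gives both spectral claims.

The rows $i>n/2$ contain at least $n/(4k)$ disjoint copies of $\Gamma$. Let $M_1,M_2,\dots$ be the corresponding submatrices of $X$. Write $X=U^\top V$ with $\|U\|_F^2=\|V\|_F^2=\|X\|_{\rm tr}$. Then $\|M_l\|_{\rm tr}\le\|U^{(l)}\|_F\|V\|_F$, where the $U^{(l)}$ are disjoint groups of columns of $U$. Hence $\sum_l\|M_l\|_{\rm tr}^2\le\|X\|_{\rm tr}^2$.

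Take $c_1=c'/\sqrt8$. If $\|X\|_{\rm tr}\le c_1T$, at most $n/(8k)$ of the $M_l$ have trace-norm above $c'k\sqrt m$. At least $n/(8k)$ others remain, and each contributes at least $km/2$. ∎

Next we show that a small residual on a wide block forces the estimate to follow the noise there. Let $\varsigma_e$ be the sign of $X^*_e$, with $\varsigma_e=1$ when $X^*_e=0$.

**Lemma 4.** *Let $X^*$ be any target and let $A$ be an $a\times b$ block with $ab\ge C$. Suppose $\nu\le s\mathcal D(e)\le2\nu$ on $A$, where $\nu\ge800$. With probability at least $0.98$, at least $ab/16$ entries of $A$ satisfy*
$$\nu/2\le N_e\le3\nu,\qquad\varsigma_eg_e\le-1.\tag{6}$$
*On this event, every $X$ with $\|R(X)_A\|\le\sqrt{\nu b}/16$ has $\operatorname{err}([X])\ge ab/(384s)$.*

*Proof.* By Chebyshev's inequality, each entry violates the condition on $N_e$ with probability at most $4/\nu$. So at least half the entries satisfy it, except with probability $8/\nu\le0.01$. Given the counts, each of these entries satisfies the second condition independently with probability above $0.15$. Another application of Chebyshev's inequality proves the first claim.

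Since $R_A$ has rank at most $a$, we have $\|R_A\|_F^2\le\nu ab/256$. At most $ab/32$ entries therefore have $R_e^2>\nu/8$. So at least $ab/32$ entries satisfy both (6) and $|R_e|\le\sqrt{N_e}/2$. At such an entry, (2) gives
$$\varsigma_eX_e\le|X^*_e|-\frac1{2\sqrt{N_e}}.$$
The right side exceeds $-1$, so the inequality survives clipping. Each such entry contributes at least $(\nu/s)/(12\nu)=1/(12s)$ to the error. ∎

### 3.2 Two Groups of Rows

We place almost all the probability on a few rows. The regularization needed to suppress the noise in those rows is then too strong for the remaining rows to be fitted.

*Proof of Theorem 1.* Take $X^*$ from Lemma 3. We will fix a small absolute constant $\kappa$, and then take $C_0$ large in terms of $\kappa$. Put
$$a=\lfloor\kappa\rho s/m\rfloor,\qquad\mu=am/s.$$
We have $\rho s/m=\min\{s/m,(kns/m)^{1/3},n\}\ge C_0^{2/3}k$. Hence
$$k\le a\le\kappa n,\qquad\kappa\rho/2\le\mu\le\kappa\rho .$$

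Let $A$ consist of the first $a$ rows and $B$ of the others. Let $\mathcal D$ spread mass $1-\mu$ uniformly on $A$ and mass $\mu$ uniformly on $B$. This is a product distribution with uniform columns, and every entry has probability at least $\mu/(nm)$. The expected count on $A$ is
$$\nu=(1-\mu)/\mu\ge1/(2\mu)\ge800.$$
Since $\rho^3\le\theta^2$,
$$\frac{(am)^2}{\nu m}\le\frac{2\mu^3s^2}{m}\le2\kappa^3T^2.\tag{7}$$
By (5) and Markov's inequality, $\mathcal E(X^*_A)\le100am$ with probability at least $0.99$. We assume this event and the event of Lemma 4.

*Part (a).* If $\lambda\le\sqrt{\nu m}/16$, then (3) and Lemma 4 give $\operatorname{err}([X])\ge\mu/384$. For larger $\lambda$, (3) and (4) give
$$\lambda\big(\|X\|_{\rm tr}-\|X_A^*\|_{\rm tr}\big)\le\langle R,X-X_A^*\rangle\le100am.$$
Using (7), and taking $\kappa$ small, we obtain
$$\|X\|_{\rm tr}\le\sqrt{kam}+\frac{1600\,am}{\sqrt{\nu m}}\le\big(\sqrt\kappa+1600\sqrt{2\kappa^3}\big)T\le c_1T .$$
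Lemma 3 now gives $\operatorname{err}([X])\ge\mu/16$.

*Part (b).* Let $G$ be the $a\times m$ matrix of signs of $g$ on $A$. By (F2) and Markov's inequality, outside a further event of probability $0.02$ we have
$$\|G\|\le C\sqrt m,\qquad\sum_{e\in A}N_e^2\le200\nu^2am .$$
Suppose $X$ minimizes $L+\Omega$ and $\operatorname{err}(X)\le\eta\mu$, where $\eta=10^{-6}$. Then
$$\|\Delta_A\|_F^2\le\eta am/\nu,\qquad\|\Delta\|_F^2\le\eta nm.$$
We derive a contradiction. The constants below do not depend on $\kappa$.

First, the residual must be large. By (2), (6) and Cauchy–Schwarz,
$$\langle R_A,G\rangle\ge\frac{am}{16}\sqrt{\frac\nu2}-\sqrt{200\eta}\;am\sqrt\nu\ge\frac{am\sqrt\nu}{50}.$$
Thus $\|R_A\|_{\rm tr}\ge ca\sqrt{\nu m}$. The singular values of a submatrix are at most those of the whole matrix, and $k\le a$. Therefore
$$K:=\sum_{l\le k}\sigma_l(R)\ge\frac ka\|R_A\|_{\rm tr}\ge ck\sqrt{\nu m}.$$

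Second, the residual is aligned with $X$. It is a subgradient of $\Omega$ at $X$, so invariance gives $\langle R,X\rangle\ge\langle R,O_1XO_2\rangle$ for all orthogonal $O_1,O_2$. Choosing them to match the singular vectors, we get
$$\langle R,X\rangle\ge\sum_l\sigma_l(R)\sigma_l(X).$$
We also have $\sigma_{\lceil k/2\rceil}(X)\ge\frac16\sqrt{nm/k}$, since otherwise Mirsky's inequality would give $\|\Delta\|_F^2\ge nm/72$. It follows that $\langle R,X\rangle\ge\frac1{12}K\sqrt{nm/k}$.

On the other hand, $X_A^*$ has rank at most $k$ and spectral norm at most $\sqrt{8\kappa}\sqrt{nm/k}$. For small $\kappa$, von Neumann's inequality gives $\langle R,X_A^*\rangle\le\frac1{24}K\sqrt{nm/k}$. Combining these bounds with (4),
$$100am\ge\langle R,X-X_A^*\rangle\ge\tfrac1{24}K\sqrt{nm/k}\ge cT\sqrt{\nu m}.$$
This contradicts (7) when $\kappa$ is small. The total failure probability is at most $0.05$. ∎

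### 3.3 A Fixed Distribution

The distribution above was chosen for the sample size. At the cost of a logarithm in the error, a familiar fixed distribution works over a whole range of sample sizes.

**Proposition 5.** *Let $m\ge n\ge C_0k$, let $X^*$ be the target of Lemma 3, and let $\mathcal D(i,j)$ be proportional to $1/i$. For each $s$ with $Cm\log n\le s\le cm\sqrt{kn}$, with probability at least $0.9$ every trace-norm solution has $\operatorname{err}([X])\ge c/\log n$.*

*Proof.* Write $\mathcal D(i,j)=1/(im\zeta)$, where $\zeta=\sum_{i\le n}1/i$. Put $a=\lfloor s/(1600m\zeta)\rfloor$, so that $1\le a\le n/2$. Lemma 4 applies to the rows $a<i\le2a$, with $\nu=s/(2am\zeta)\ge800$. For every $\lambda\le\sqrt m$ it gives error at least $am/(384s)\ge c/\zeta$.

Since $\mathbb EL(0)=s$, we have $L(0)\le100s$ with probability at least $0.99$. For every $\lambda>\sqrt m$, comparison with the zero matrix then gives $\|X\|_{\rm tr}\le100s/\sqrt m\le c_1T$. All entries have probability at least $1/(nm\zeta)$, so Lemma 3 gives error at least $1/(16\zeta)$. ∎

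### 3.4 A Matching Guarantee

We state the main estimate with weights, so that it can be used again in Section 4. For fixed nonnegative diagonal matrices $P,Q$, put $\|X\|_w=\|PXQ\|_{\rm tr}$ and $w_{ij}=P_{ii}Q_{jj}$.

**Lemma 6.** *Let $X^*$ be a target with $\|X^*\|_w\le T$. Let $H$ be a fixed set of entries that contains all those of zero weight, and define*
$$h=\sum_{e\in H}\min\{1,s\mathcal D(e)\},\qquad Z_e=\begin{cases}\sqrt{N_e}\,g_e/w_e,&e\notin H,\\0,&e\in H.\end{cases}$$
*Suppose $\lambda>0$ and $\lambda\ge200\,\mathbb E\|Z\|$. With probability at least $0.96$, every minimizer of $L+\lambda\|\cdot\|_w$ satisfies*
$$\sum_eN_e\Delta_e^2+\lambda\|X\|_w+s\operatorname{err}([X])\le C(h+\lambda T).$$

*Proof.* By Markov's inequality, with probability at least $0.98$ we have
$$\|Z\|\le\lambda/2,\qquad\sum_{e\in H:N_e>0}g_e^2\le100h.$$
Comparing the objective at $X$ and at $X^*$ gives
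$$\tfrac12\sum_eN_e\Delta_e^2+\lambda\|X\|_w\le\sum_e\sqrt{N_e}\,g_e\Delta_e+\lambda T.$$
For observed entries of $H$, use $\sqrt{N_e}g_e\Delta_e\le g_e^2+N_e\Delta_e^2/4$. The entries outside $H$ contribute at most $\|Z\|\|\Delta\|_w\le\frac\lambda2(\|X\|_w+T)$. Hence
$$\tfrac14\sum_eN_e\Delta_e^2+\tfrac\lambda2\|X\|_w\le100h+\tfrac32\lambda T.\tag{8}$$
In particular, $\|X\|_w\le T':=200h/\lambda+3T$.

Let $f_e(X)=([X]_e-X_e^*)^2$. This is a $4$-Lipschitz function of $X_e$, and it is at most $\min\{4,\Delta_e^2\}$. Splitting the error over $H$ and its complement,
$$s\operatorname{err}([X])\le2\sum_eN_e\Delta_e^2+4\sum_{e\in H}(s\mathcal D(e)-2N_e)_++\sup_{\|M\|_w\le T'}\sum_{e\notin H}(s\mathcal D(e)-N_e)f_e(M).$$
The first term is controlled by (8). For the second, Chebyshev's inequality gives $\mathbb E(s\mathcal D(e)-2N_e)_+\le\min\{s\mathcal D(e),4\}$, so its mean is at most $16h$.

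The third term is nonnegative, because $M=X^*$ is allowed. By (F1) and duality its mean is at most
$$8T'\,\mathbb E\Big\|\sum_{t:e_t\notin H}\varepsilon_tE_{e_t}/w_{e_t}\Big\|\le8\sqrt{\pi/2}\;T'\,\mathbb E\|Z\|\le C(h+\lambda T).$$
Here signs were replaced by Gaussians using Jensen's inequality. Two more applications of Markov's inequality finish the proof. ∎

*Proof of Theorem 2.* We use unit weights. If $\rho=nm/s$, let $H$ contain all entries. Then $h\le\rho s$ and $Z=0$.

Otherwise $\rho=\theta^{2/3}$, and we take $H=\{e:\mathcal D(e)>1/(\rho s)\}$. Again $h\le|H|\le\rho s$. Outside $H$ we have $\mathbb EN_e\le1/\rho$. The numbers of observations outside $H$ in the individual rows are binomial. Their means are at most $m/\rho$, and their variances sum to at most $nm/\rho$. Their maximum therefore has mean at most
$$m/\rho+\sqrt{nm/\rho}\le2m/\rho.$$
The same holds for the columns. Also $\sum_{e\notin H}\mathbb EN_e^2\le2nm/\rho^2$. Applying (F2) given the counts, and then Jensen's inequality, we get
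$$\mathbb E\|Z\|\le C\sqrt{m/\rho}=C\rho s/T.$$

In both cases Lemma 6 applies. With probability at least $0.96$,
$$\operatorname{err}([X])\le C\rho,\qquad\sum_eN_e\Delta_e^2\le C\rho s,\qquad\|X\|_{\rm tr}\le CT.\tag{9}$$

It remains to remove the clipping. Hazan et al. (2012) observed that a matrix with bounded entries has a balanced factorization whose factor vectors have squared length $O(\sqrt m)$. Our $X$ need not have bounded entries, but the optimality conditions give the same conclusion.

Let $X=O_1\Sigma O_2^\top$ be a compact singular value decomposition, and put $U=\Sigma^{1/2}O_1^\top$ and $V=\Sigma^{1/2}O_2^\top$. By (3), $RO_2=\lambda O_1$, and so $RX^\top=\lambda U^\top U$. At an observed entry, (2) gives
$$R_eX_e=R_e\big(X^*_e+g_e/\sqrt{N_e}\big)-R_e^2/N_e\le|R_e|(1+|g_e|).$$
At an unobserved entry $R_e=0$. Each row of $R$ has length at most $\lambda$, so
$$\|U_i\|^2=\frac1\lambda\sum_jR_{ij}X_{ij}\le\sqrt m+\|g\|.$$
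The same bound holds for $\|V_j\|^2$. By (F2), with probability at least $0.99$ it is at most $\gamma=C\sqrt m$. Thus $X$ belongs to the fixed class
$$\mathcal F=\big\{U^\top V:\ \|U\|_F^2,\|V\|_F^2\le CT,\quad\|U_i\|^2,\|V_j\|^2\le\gamma\ \text{ for all }i,j\big\}.$$

To bound the complexity of $\mathcal F$, fix any $s$ positions $(i_t,j_t)$, with row counts $d_i$ and column counts $d'_j$. Discard the empty rows and columns. Let $M$ be the sum of $\varepsilon_tE_{i_tj_t}$ over those $t$ with $d'_{j_t}\ge d_{i_t}$, and let $D=\operatorname{diag}(d'_j)$. Fact (F4) applies to $MD^{-1/2}$ with $v=1$. On $\mathcal F$ we have
$$|\langle M,U^\top V\rangle|\le\|U\|_F\,\|MD^{-1/2}\|\,\|VD^{1/2}\|_F\le\sqrt{CT\gamma s}\;\|MD^{-1/2}\|.$$
The remaining $t$ are treated in the same way, with rows and columns exchanged. We may therefore take
$$\mathfrak R^2=CT\gamma\log(n+m)/s\le C\theta\log(2s)$$
in (F5). Since $\gamma^2/s\le C\theta$, the second claim follows from (F5) and (9). The total failure probability is at most $0.06$. ∎

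## 4 Partially Weighted Trace Norm

Theorem 1(b) shows that no convex function of the spectrum removes the difficulty. We now ask how much of it is removed by weighting. Let $m=n\ge2$, and let $p,q$ be the true row and column marginals of $\mathcal D$. Up to normalization, the partially weighted trace-norm of Salakhutdinov and Srebro is
$$\|X\|_{(\alpha)}=\|PXQ\|_{\rm tr},\qquad P=\operatorname{diag}(np)^{\alpha/2},\quad Q=\operatorname{diag}(nq)^{\alpha/2},$$
with $P=Q=I$ when $\alpha=0$. At a minimizer of $L+\lambda\|\cdot\|_{(\alpha)}$, conditions (3) become
$$R=\lambda P\Lambda Q\ \text{ for some }\|\Lambda\|\le1,\qquad\langle R,X\rangle=\lambda\|X\|_{(\alpha)}.\tag{10}$$
Set $\beta=\max\{1,2\alpha\}$ and
$$\rho_\alpha=\min\left\{1,\ \Big(\frac{kn^{3-2\alpha}}{s^{2-\alpha}}\Big)^{1/(2-\alpha+\beta)},\ \frac{n^2}s\right\}.$$

**Theorem 7.** *Let $\alpha\in[0,1]$. The following hold with absolute constants.*

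*(a) If $n\ge C_0k$ and $s\ge C_0kn$, there are a target and a distribution such that, with probability at least $0.9$, every minimizer of $L+\lambda\|\cdot\|_{(\alpha)}$, for every $\lambda\ge0$, has $\operatorname{err}([X])\ge c\rho_\alpha$.*

*(b) For any target, distribution and $s$, set $\lambda=C_1\rho_\alpha s\log n/T$. With probability at least $0.9$, every minimizer has $\operatorname{err}([X])\le C\rho_\alpha\log n$.*

For $\alpha=1$ the middle term is $(kn/s)^{1/3}$. Foygel, Salakhutdinov, Shamir and Srebro (2011) proved this cube-root upper bound for the constrained estimator, with a smaller logarithmic factor. Their lower bound selects an unfavorable minimizer at one prescribed radius. Part (a) shows that the same rate is forced on noisy low-rank targets for every minimizer and every tuning.

*Proof.* Write $\rho=\rho_\alpha$ and $u=\rho s/n$. By definition,
$$u\le n,\qquad u^{2-\alpha}\rho^\beta\le kn^{1-\alpha}.\tag{11}$$
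The second inequality is an equality when the middle term defines $\rho$.

*Part (a).* We have $u\ge C_0^{1/3}$. Indeed, either $u=s/n$, or $u=n$, or $u^{2-\alpha+\beta}=kn^{1-\alpha}(s/n)^\beta$, where the exponent on the left is at most $3$. As before, we fix a small $\kappa$ and then take $C_0$ large. Put
$$n'=\lfloor(n-1)/2\rfloor,\qquad a=\lfloor\kappa u\rfloor,\qquad\mu=an'/s.$$
Then $1\le a\le n'$ and $\kappa\rho/6\le\mu\le\kappa\rho$.

Choose an $a\times n'$ block $A$ and an $n'\times n'$ block $B$ with no row or column in common. Choose also a row $i_0$ and a column $j_0$ used by neither block. Let $F$ consist of the entries of row $i_0$ in the columns of $B$, together with the entries of column $j_0$ in the rows of $B$. The target is the matrix of Lemma 3 on $B$, and zero elsewhere.

Let $\tau=1/4$ if $\alpha\le1/2$, and $\tau=800\mu$ otherwise. In both cases
$$\tau^{2\alpha-1}\mu\le800\mu^\beta.\tag{12}$$
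Spread masses $\tau$, $\mu$ and $1-\tau-\mu\ge1/2$ uniformly on $A$, $B$ and $F$ respectively.

Because of $F$, the rows and columns of $B$ have marginals at least $1/(2n)$. Hence $\|X\|_{(\alpha)}\ge\frac12\|X_B\|_{\rm tr}$. On $A$, the expected count is $\nu=\tau/\mu\ge800$, and the weights $w_{ij}$ have a common value $\omega$ with
$$\omega^2\le3(n/a)^\alpha\tau^{2\alpha}.$$
The zero matrix agrees with the target on $A\cup F$. So (5) gives $\mathcal E(0)\le125an'$ with probability at least $0.99$. Assume this event and the event of Lemma 4.

If $\lambda\omega\le\sqrt{\nu n'}/16$, then (10) and Lemma 4 give error at least $\mu/384$. Otherwise, (4) and (10) give $\lambda\|X\|_{(\alpha)}\le125an'$. Together with (11) and (12), this yields
$$\|X_B\|_{\rm tr}^2\le\frac{Ca^2n\,\omega^2}{\nu}\le Cn^{1+\alpha}a^{2-\alpha}\mu^\beta\le C\kappa^2kn^2.$$
For small $\kappa$, Lemma 3 applied on $B$ gives error at least $\mu/16$.

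*Part (b).* By concavity, $\sum_i(np_i)^\alpha\le n$, and likewise for $q$. Thus $\|X^*\|_{(\alpha)}\le\sqrt k\,\|PX^*Q\|_F\le T$. If $\rho=1$ the claim is trivial. If $\rho=n^2/s$, it follows from Lemma 6 with all entries in $H$.

In the remaining case, equality in (11) gives $u\ge1$ and $\rho\ge1/n$. It also shows that $\ell=\rho s/T$ satisfies
$$\ell^2=u^2/k=u^\alpha n^{1-\alpha}\rho^{-\beta}\ge\rho^{-2\alpha}.\tag{13}$$
Call row $i$ *rare* if $p_i<\rho/n$. Call any other row *bad* if
$$v_i:=\sum_{j:\mathcal D(i,j)>0}s\mathcal D(i,j)/w_{ij}^2>2\ell^2.$$
Define rare and bad columns in the same way. Let $H$ be the union of all these rows and columns. The rare ones contribute at most $2\rho s$ to $h$.

Divide the bad rows into $O(\log n)$ classes, within each of which the $p_i$ differ by a factor of at most two. Consider a nonempty class $I$ with $b$ rows and total mass $\mu$. Write $\mathcal D(I,j)=\sum_{i\in I}\mathcal D(i,j)$. Since $\mathcal D(I,j)\le q_j$, Hölder's inequality gives
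$$\sum_{i\in I}(np_i)^\alpha v_i=s\sum_j\frac{\mathcal D(I,j)}{(nq_j)^\alpha}\le sn^{-\alpha}\sum_j\mathcal D(I,j)^{1-\alpha}\le s\mu^{1-\alpha},$$
where zero terms are omitted. Each $p_i$ in the class is at least $\mu/(2b)$, so the left side strictly exceeds $\ell^2b^{1-\alpha}(n\mu)^\alpha$. Substituting (13) and $s=un/\rho$, we obtain
$$(b/u)^{1-\alpha}<\rho^{\beta-1}\mu^{1-2\alpha}.$$
If $\mu\ge\rho$, the right side is at most $1$, by the definition of $\beta$. Hence either $\mu<\rho$ or $b<u$. In both cases the class contributes at most $\min\{s\mu,bn\}\le\rho s$ to $h$. The same argument applies to columns, and so $h\le C\rho s\log n$.

Outside $H$ we have $w_e^{-2}\le\rho^{-2\alpha}\le\ell^2$. For a given row or column, let $S$ be the sum of $(\ell w_{e_t})^{-2}$ over its observations outside $H$. This is a sum of independent terms in $[0,1]$ with total mean at most $2$, so $\mathbb Ee^S\le e^4$. The largest of the $2n$ sums therefore has mean at most $4+\log(2n)$. Applying (F4) given the positions, and then Jensen's inequality, we find $\mathbb E\|Z\|\le C\ell\log n$. Lemma 6 completes the proof. ∎

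For $\epsilon<1$, the rate $\rho_\alpha$ reaches $\epsilon$ at the sample size
$$s_\alpha(\epsilon)=\frac{n^2}{\epsilon}\,\min\left\{1,\ \Big(\frac{k}{n\epsilon^\beta}\Big)^{1/(2-\alpha)}\right\}.$$
At constant accuracy this exceeds $kn$ by a factor of order $(n/k)^{(1-\alpha)/(2-\alpha)}$. The factor is $(n/k)^{1/2}$ without weighting. It is $(n/k)^{1/11}$ at $\alpha=0.9$, the value that performed best in the Netflix experiments of Salakhutdinov and Srebro.

At higher accuracy, full weighting no longer minimizes $s_\alpha$. On $[0,1/2]$, $s_\alpha(\epsilon)$ is nonincreasing in $\alpha$. On $[1/2,1]$, the second term in the minimum equals $\epsilon^2\big(k/(n\epsilon^4)\big)^{1/(2-\alpha)}$. Thus $s_\alpha(\epsilon)$ is smallest at $\alpha=1$ when $\epsilon>(k/n)^{1/4}$, and at $\alpha=1/2$ when $k/n<\epsilon<(k/n)^{1/4}$.

## 5 Discussion

The exponent $3/2$ was known to measure the richness of the trace-norm ball. We have shown that, with unit noise, trace-norm regularization pays the same price on a rank-one sign matrix whose rows and columns are sampled independently. The reason is that one spectral threshold must both suppress the noise in the frequent rows and preserve the signal in the infrequent ones. The best compromise gives the error exponent $2/3$, and no other convex spectral regularizer improves on it with unclipped predictions.

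These are worst-case results for the squared loss at a fixed noise level. They do not describe the limit of vanishing noise. The weighted results use the true marginals and clipped predictions, and their lower bound uses a distribution that is not a product. We also leave open whether the logarithmic term in the unclipped bound of Theorem 2 is necessary.
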